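# An approximate non-commutative Bayes' theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel has a Bayesian inverse, in the sense of Parzygnat and Russo, only if it obeys an exact covariance condition. We determine what happens when Bayes' rule holds up to an error $\varepsilon$. The exact theory is unstable: an almost invertible channel can remain a universal distance away from all invertible ones, even when the prior may also be perturbed. For Kraus rank $r$, the worst distance is $\varepsilon^{\Theta(1/r)}$ up to constant factors, with the exponent coming from simultaneous Diophantine approximation. Stability is restored, independently of dimension and Kraus rank, by a hidden classical register that is almost uncorrelated with the system and has almost no influence on it. As $\varepsilon\to0$, accuracy $\delta$ requires a register of $\Theta(\log(1/\delta))$ bits in the worst case.

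## 1 Introduction and outline

Bayesian inference turns a prior and a likelihood into a posterior. For finite classical systems this is always possible. Parzygnat and Russo [15] carried Bayes' rule over to completely positive unital (CPU) maps and characterized when a posterior exists. For faithful states, their condition says that the likelihood intertwines the modular groups [1, 9]. The same condition appears as time-translation covariance in quantum thermodynamics, and a map that is its own posterior satisfies quantum detailed balance [2]. The Petz map always exists and is singled out by compositional axioms [13, 18], but it obeys this Bayes' rule only under covariance.

No experiment can confirm an exact equation. One therefore needs to know whether an approximately valid Bayes' rule comes from an exactly valid one, with errors independent of the size of the system. Two definitions suffice to state the answer. They use a seminorm $\|\cdot\|_\omega$, introduced in Section 2, which extends the prior-averaged total variation distance between stochastic maps. It is bounded by the completely bounded norm $\|\cdot\|_{\rm cb}$.

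**Definition 1.1.** Let $F:\mathcal B\rightsquigarrow\mathcal A$ be a CPU map of finite-dimensional $C^*$-algebras. Let $\omega=\operatorname{tr}(\rho\,\cdot)$ be a state on $\mathcal A$, and write $\xi:=\omega\circ F=\operatorname{tr}(\sigma\,\cdot)$. A ***Bayesian inverse*** of $(F,\omega)$ is a CPU map $G:\mathcal A\rightsquigarrow\mathcal B$ with
$$\xi\big(G(A)B\big)=\omega\big(AF(B)\big)\qquad\forall\,A\in\mathcal A,\ B\in\mathcal B.\tag{1.1}$$
The pair is ***faithful*** iff $\rho$ and $\sigma$ are invertible. In that case, the only linear solution of (1.1) is the ***Bayes map*** $F^\sharp(A):=\sigma^{-1}F^*(\rho A)$, where $F^*$ is the Hilbert–Schmidt dual. An ***$\varepsilon$-Bayesian inverse*** is a CPU map $G$ with $\|G-F^\sharp\|_\xi\le\varepsilon$. It is ***uniform*** iff $\|G-F^\sharp\|_{\rm cb}\le\varepsilon$.

**Definition 1.2.** Let $\mathsf u$ be the uniform state on $\mathbb C^k$. Consider a CPU map $F':\mathcal B\otimes\mathbb C^k\rightsquigarrow\mathcal A\otimes\mathbb C^k$ and a state $\omega'$, not necessarily faithful, such that $(F',\omega')$ has a Bayesian inverse. Let $F'_\theta(B)$ be the $\theta$-th component of $F'(B\otimes1)$. We call $(F',\omega')$ a ***$\delta$-model*** of $(F,\omega)$ with a $k$-state ***register*** iff
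$$\|\omega'-\omega\otimes\mathsf u\|\le\delta,\qquad\|\omega'\circ F'-\xi\otimes\mathsf u\|\le\delta,\qquad\frac1k\sum_\theta\|F'_\theta-F\|_\omega\le\delta.$$
The infimum of such $\delta$ is denoted by $d_k(F,\omega)$.

Thus $d_1$ measures the distance to the pairs covered by the exact Bayes' theorem. The choice $F'=(\xi\otimes\mathsf u)(\cdot)1$ shows that $d_k\le2$.

**Theorem 1.3.** *There are universal constants $c,C>0$ such that the following hold for all $0<\varepsilon\le1$.*

i. *If a faithful pair has an $\varepsilon$-Bayesian inverse, then $d_k\le5\varepsilon^{1/8}+2k^{-1/2}$ for every $k$.*

ii. *If, in addition, $F$ has Kraus rank at most $r$, then $d_1\le8\varepsilon^{1/(4r+8)}$.*

iii. *For every $k$, some faithful pair has a uniform $\varepsilon$-Bayesian inverse and satisfies $d_k\ge ck^{-C}$.*

iv. *For every $r\ge900$, there is a faithful pair on a single matrix algebra such that $F$ has Kraus rank at most $r$, is its own uniform $\varepsilon$-Bayesian inverse, and satisfies $d_1\ge c\varepsilon^{C/r}$.*

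*In iii and iv, any two eigenvalues of $\rho$ are within a factor $e$ of each other.*

Taking $r\ge\log(1/\varepsilon)$ in iv gives a distance bounded away from zero. The instability occurs for well-conditioned priors, so it is unrelated to the support issues treated in [15]. We have not optimized the numerical constants or exponents.

The idea is as follows. Think of $\log\rho$ and $\log\sigma$ as energies. Exact inversion requires each Kraus operator to change the energy by a definite amount, while approximate inversion allows a small spread. Rounding the energies to a grid removes the spread, provided that every jump carries the grid to itself. A register can record the position of a moving grid. Without one, a single grid must fit all $r$ jumps, which leads to Dirichlet's approximation theorem. The lower bounds show that no other perturbation does essentially better.

To our knowledge, this stability problem has not been treated before. Parzygnat and Fullwood [14] prove robustness in a qubit example for a different, symmetrized, Bayes' rule. Our negative results are in the tradition of Voiculescu's almost commuting unitaries [19], and allowing an enlargement is familiar from flexible stability of groups [5]. Random spectral cuts go back to Connes [7], and randomly rounded Hamiltonians are used in [17]. The lower bounds borrow from linearity testing [6] and from quantum expanders built out of small-bias sets [3, 4].

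Section 2 gives an exact formula for the size of the Bayes map. Section 3 proves i and ii, along with a dimension-free necessary and sufficient condition for good models to exist. Section 4 proves iii and iv. Appendix A contains a spectral gap estimate.

## 2 Approximate equivalence and approximate Bayesian inference

**Notation 2.1.** We realize $\mathcal A\subseteq\mathcal M_m(\mathbb C)$ and $\mathcal B\subseteq\mathcal M_n(\mathbb C)$ as algebras of block-diagonal matrices. A map on $\mathcal B$ is extended to $\mathcal M_n(\mathbb C)$ by first deleting the off-diagonal blocks. Kraus operators are always chosen to connect one block of $\mathcal B$ to one block of $\mathcal A$. We write $|X\rangle$ for a matrix regarded as a vector with norm $\|X\|_{\rm HS}$, and $\|\cdot\|_1$ for the trace norm. The convention $0^{it}:=1$ makes $\rho^{it}$ unitary for every $\rho\ge0$.

**Definition 2.2.** The ***weighted Choi matrix*** of a linear map $\Phi(B)=\sum_\alpha X_\alpha BY_\alpha^\dagger$ from $\mathcal B$ to $\mathcal A$ is
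$$J_\omega(\Phi):=(1\otimes\rho^{1/2})\,\mathrm{Choi}(\Phi)\,(1\otimes\rho^{1/2})=\sum_\alpha|\rho^{1/2}X_\alpha\rangle\langle\rho^{1/2}Y_\alpha|.$$
We set $\|\Phi\|_\omega:=\|J_\omega(\Phi)\|_1$.

Up to transposition, $J_\omega(\Phi)$ results from applying the dual of $\Phi$ to half of a purification of $\rho$. Hence $\|\Phi\|_\omega\le\|\Phi\|_{\rm cb}$. For a CPU map, $J_\omega$ is a density matrix, namely Leifer's joint state [11]. For stochastic maps $f,f'$ and a prior $p$, the resulting distance is $\sum_{x,y}p_x|f_{yx}-f'_{yx}|$, which vanishes exactly when they are $p$-a.e. equivalent.

**Lemma 2.3.**

i. *If $\sum_\alpha\|x_\alpha\|^2=\sum_\alpha\|y_\alpha\|^2=1$, then*
$$\Big\|\sum_\alpha|x_\alpha\rangle\langle x_\alpha|-\sum_\alpha|y_\alpha\rangle\langle y_\alpha|\Big\|_1\le2\Big(\sum_\alpha\|x_\alpha-y_\alpha\|^2\Big)^{1/2}.$$

ii. *If $F$ is CPU, then $\|J_\omega(F)-J_{\omega'}(F)\|_1\le2\|\omega-\omega'\|^{1/2}$.*

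iii. *If $\rho,\rho'\ge0$, then $\|(\rho^{it}-\rho'^{\,it})\rho^{1/2}\|_{\rm HS}\le(2+2|t|)\|\rho-\rho'\|_1^{1/2}$.*

*Proof.* Item i follows from the triangle and Cauchy–Schwarz inequalities. Item ii follows from i and the Powers–Størmer inequality $\|\rho^{1/2}-\rho'^{1/2}\|_{\rm HS}^2\le\|\rho-\rho'\|_1$ [16]. For iii, note that
$$|x^{it}-y^{it}|\sqrt x\le|x^{1/2+it}-y^{1/2+it}|+|\sqrt x-\sqrt y|\le(2+2|t|)|\sqrt x-\sqrt y|.$$
Apply this to matrix entries taken between eigenbases of $\rho'$ and $\rho$, and use Powers–Størmer again. ∎

**Definition 2.4.** Let $(F,\omega)$ be faithful, and work in bases where $\rho=\mathrm{diag}(p_i)$ and $\sigma=\mathrm{diag}(q_l)$. A ***labelled Kraus decomposition*** consists of a decomposition $F=\sum_\alpha\mathrm{Ad}_{V_\alpha}$ and real numbers $w_\alpha$. Its ***discrepancy*** is the random variable
$$\Delta(i,l,\alpha):=\log p_i-\log q_l-w_\alpha,\qquad\mathbb P(i,l,\alpha):=p_i|(V_\alpha)_{il}|^2.$$

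The equation $\Delta=0$ almost surely means that $\rho V_\alpha=e^{w_\alpha}V_\alpha\sigma$, a condition familiar from fluctuation theorems [12]. The next result minimizes over Kraus decompositions, in the spirit of [8].

**Proposition 2.5.** *For a faithful pair,*
$$\|F^\sharp\|_\xi=\min\mathbb E\cosh\Delta,$$
*where the minimum is over labelled Kraus decompositions. It is attained with linearly independent Kraus operators. In particular, an $\varepsilon$-Bayesian inverse yields such a decomposition with $\mathbb E|\Delta|\le\sqrt{2\varepsilon}$.*

*Proof.* Set $X_\alpha:=\sigma^{-1/2}V_\alpha^\dagger\rho$ and $Y_\alpha:=\sigma^{1/2}V_\alpha^\dagger$. Then $J_\xi(F^\sharp)=\sum_\alpha|X_\alpha\rangle\langle Y_\alpha|$, so
$$\|F^\sharp\|_\xi\le\frac12\sum_\alpha\Big(e^{-w_\alpha}\|X_\alpha\|_{\rm HS}^2+e^{w_\alpha}\|Y_\alpha\|_{\rm HS}^2\Big)=\mathbb E\cosh\Delta.\tag{2.1}$$

Now take the $V_\alpha$ linearly independent. Let $X$ and $Y$ be the injective matrices with columns $|X_\alpha\rangle$ and $|Y_\alpha\rangle$, and put $P:=X^\dagger X$. The positive definite matrix
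$$\Lambda:=P^{-1/2}(P^{1/2}Y^\dagger YP^{1/2})^{1/2}P^{-1/2}$$
satisfies $\Lambda P\Lambda=Y^\dagger Y$. Hence $X\Lambda^{1/2}$ and $Y\Lambda^{-1/2}$ have the same Gram matrix $\Gamma$. Their polar decompositions give $\|XY^\dagger\|_1=\operatorname{tr}\Gamma$.

A unitary change of Kraus operators, which can be made within each pair of blocks, brings $\Lambda$ to the form $\mathrm{diag}(e^{-w_\alpha})$. For these labels, (2.1) is an equality. The last claim follows from $\|F^\sharp\|_\xi\le1+\varepsilon$ and $\cosh x\ge1+x^2/2$. ∎

**Example 2.6.** For the bit flip channel of [15], with weights $\lambda_1,\lambda_2>0$ and diagonal prior, both Gram matrices are diagonal. Therefore
$$\|F^\sharp\|_\xi=\lambda_1\sqrt{p_1^2/q_1+p_2^2/q_2}+\lambda_2\sqrt{p_1^2/q_2+p_2^2/q_1}.$$
This equals $1$ exactly when $p_1=p_2$, which recovers the condition found there.

We also recover the known covariance of invertible pairs [1, 9, 15].

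**Corollary 2.7.** *If $(F,\omega)$ has a Bayesian inverse, then $J_\omega(F)$ commutes with the unitaries $X\mapsto\rho^{it}X\sigma^{-it}$ for all $t\in\mathbb R$. Faithfulness is not needed.*

*Proof.* In the faithful case, $\|F^\sharp\|_\xi=1$. Proposition 2.5 then gives Kraus operators with $\rho^{it}V_\alpha\sigma^{-it}=e^{itw_\alpha}V_\alpha$.

In general, compress $F$ and its inverse to the supports $P_\omega$ and $P_\xi$. Both maps preserve the states, so the compressions are unital, and they still satisfy (1.1). The weighted Choi matrix is unchanged because $\sum_\alpha\|\rho^{1/2}V_\alpha P_\xi^\perp\|_{\rm HS}^2=\xi(P_\xi^\perp)=0$. ∎

## 3 An approximate quantum Bayes' theorem

### 3.1 Completion and rounding

**Lemma 3.1.** *Let $\omega=\operatorname{tr}(\rho\,\cdot)$ and $\xi=\operatorname{tr}(\sigma\,\cdot)$ be any faithful states on $\mathcal A$ and $\mathcal B$. Suppose that $F_0=\sum_\alpha\mathrm{Ad}_{K_\alpha}$ satisfies*
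$$\rho K_\alpha=\lambda_\alpha K_\alpha\sigma\quad(\lambda_\alpha>0),\qquad F_0(1)\le1,\qquad F_0^*(\rho)\le\sigma.$$
*Then there is a CPU map $F_1$ such that $F_1-F_0$ is completely positive, $\omega\circ F_1=\xi$, and $(F_1,\omega)$ has a Bayesian inverse.*

*Proof.* Set $G_0:=\sum_\alpha\lambda_\alpha\mathrm{Ad}_{K_\alpha^\dagger}$. Then $\sigma G_0(A)=F_0^*(\rho A)$, so $F_0$ and $G_0$ satisfy (1.1).

The elements $a:=1-F_0(1)$ and $b:=1-G_0(1)$ commute with $\rho$ and $\sigma$, respectively. Both are positive, the second because $\sigma b=\sigma-F_0^*(\rho)$. Moreover $\omega(a)=\xi(b)$. If this number vanishes, then $a=0$ and $b=0$, and we are done. Otherwise, set
$$F_1(B):=F_0(B)+\frac{\xi(bB)}{\xi(b)}\,a,\qquad G_1(A):=G_0(A)+\frac{\omega(Aa)}{\omega(a)}\,b.$$
These maps are CPU and satisfy (1.1). Taking $A=1$ gives $\omega\circ F_1=\xi$. ∎

**Proposition 3.2.** *Let $h>0$. If a faithful pair has a labelled Kraus decomposition with all $w_\alpha\in\frac hk\mathbb Z$, then*
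$$d_k(F,\omega)^2\le8\Big(h+\frac{\mathbb E|\Delta|}h\Big).$$

*Proof.* Write $w_\alpha=n_\alpha h/k$, and fix an offset $z\in[0,h)$. For $\theta\in\mathbb Z/k$, let $\lfloor s\rfloor_\theta$ be the largest point of the grid $z+\theta h/k+h\mathbb Z$ not exceeding $s$. Then
$$\lfloor s+w_\alpha\rfloor_\theta=\lfloor s\rfloor_{\theta-n_\alpha}+w_\alpha.\tag{3.1}$$
Let $\rho'$ and $\sigma'$ be the density matrices proportional to $\bigoplus_\theta\exp\lfloor\log\rho\rfloor_\theta$ and $\bigoplus_\theta\exp\lfloor\log\sigma\rfloor_\theta$. We have
$$e^{-h}\rho\otimes\tfrac1k\le\rho'\le e^h\rho\otimes\tfrac1k,\tag{3.2}$$
and likewise for $\sigma'$. So the two state errors in Definition 1.2 will be at most $2(1-e^{-h})\le\sqrt{8h}$.

Form $V_{\alpha\theta}$ from $V_\alpha$ by keeping only the entries $(i,l)$ for which $\lfloor\log p_i\rfloor_\theta=\lfloor\log q_l+w_\alpha\rfloor_\theta$. Define
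$$F_0(B)_\theta:=e^{-2h}\sum_\alpha V_{\alpha\theta}B_{\theta-n_\alpha}V_{\alpha\theta}^\dagger,\qquad B\in\mathcal B\otimes\mathbb C^k.$$
We check the three hypotheses of Lemma 3.1 for $\rho'$ and $\sigma'$. The first follows from (3.1).

For a cell $I$ of the $\theta$-th grid, let $P_I$ and $Q_{I\alpha}$ be the corresponding spectral projections of $\log\rho$ and $\log\sigma+w_\alpha$. Then $V_{\alpha\theta}=\sum_IP_IV_\alpha Q_{I\alpha}$, and
$$\sum_\alpha V_{\alpha\theta}V_{\alpha\theta}^\dagger=\sum_{I,\alpha}P_IV_\alpha Q_{I\alpha}V_\alpha^\dagger P_I\le\sum_IP_I=1.$$
Next, fix the register value $\theta'$ on $\mathcal B$. By (3.1), the projections on the right of $V_{\alpha,\theta'+n_\alpha}$ are the cell projections $Q_{I'}$ of $\log\sigma$ for the $\theta'$-th grid. These do not depend on $\alpha$. The projections on the left commute with $\rho$, so
$$\sum_\alpha V_{\alpha,\theta'+n_\alpha}^\dagger\,\rho\,V_{\alpha,\theta'+n_\alpha}\le\sum_{I'}Q_{I'}F^*(\rho)Q_{I'}=\sigma.$$
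With (3.2) and its analogue for $\sigma'$, this gives $F_0^*(\rho')\le\sigma'$. Let $F'$ be the completion supplied by Lemma 3.1.

Let $\pi_\theta$ be the $\mathbb P$-probability of the entries deleted for the value $\theta$. The Kraus operators of $F'_\theta$ include the $e^{-h}V_{\alpha\theta}$, and
$$\sum_\alpha\langle\rho^{1/2}V_\alpha\,|\,e^{-h}\rho^{1/2}V_{\alpha\theta}\rangle=e^{-h}(1-\pi_\theta)\ge1-h-\pi_\theta.$$
Padding the Kraus family of $F$ with zeros, Lemma 2.3.i gives $\|F'_\theta-F\|_\omega^2\le8(h+\pi_\theta)$.

For uniformly random $z$, the grid separates two points at distance $|\Delta|$ with probability at most $|\Delta|/h$. Hence some $z$ satisfies $\frac1k\sum_\theta\pi_\theta\le\mathbb E|\Delta|/h$. Concavity of the square root finishes the proof. ∎

### 3.2 Exact models of approximate inference

*Proof of Theorem 1.3, items i and ii.* Put $s:=\sqrt{2\varepsilon}$, and take the decomposition from Proposition 2.5.

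For i, set $h:=\sqrt s$ and move each label to the nearest multiple of $h/k$. Then $\mathbb E|\Delta|\le s+h/(2k)$. Proposition 3.2 gives $d_k^2\le16\sqrt s+4/k$, which implies the claim.

For ii, we may assume $s\le1$, since $d_1\le2$. Set $K:=\lfloor s^{-1/(r+2)}\rfloor$. Dirichlet's theorem says that, for any $r$ real numbers $x_\alpha$, some integer $1\le a\le K^r$ puts every $ax_\alpha$ within $1/K$ of $\mathbb Z$. Apply it to $x_\alpha=Kw_\alpha$ and set $h:=1/(aK)$. Each label is then within $h/K$ of $h\mathbb Z$. After moving the labels there, Proposition 3.2 gives
$$d_1^2\le8\Big(\frac1K+sK^{r+1}+\frac1K\Big)\le\frac{24}K\le48\,s^{1/(r+2)}.$$
This implies ii. ∎

The preceding bounds lead to a criterion that involves only the likelihood and the prior.

**Theorem 3.3 (An approximate Bayes' theorem).** *For a faithful pair, set*
$$F_t:=\mathrm{Ad}_{\rho^{it}}\circ F\circ\mathrm{Ad}_{\sigma^{-it}},\qquad\mu:=\sup_{|t|\le1}\|F_t-F\|_\omega.$$
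*Then, for every $k$,*
$$(\mu/23)^2\le d_k(F,\omega)\le7\mu^{1/16}+2k^{-1/2}.$$

*Proof.* *Lower bound.* Let $(F',\omega')$ be a $\delta$-model with $\delta\le2$, density matrices $\rho',\sigma'$, and Kraus operators $V'_\alpha$. Let $\bar J$ be the partial trace of $J':=J_{\omega'}(F')$ over the two registers. Lemma 2.3.ii, applied to $B\mapsto F'(B\otimes1)$, gives
$$\|\bar J-J_\omega(F)\|_1\le\delta+2\sqrt\delta.\tag{3.3}$$

The matrices $X_\alpha:=\rho'^{1/2}V'_\alpha$ satisfy $\sum X_\alpha X_\alpha^\dagger=\rho'$ and $\sum X_\alpha^\dagger X_\alpha=\sigma'$. For $|t|\le1$, Lemma 2.3.iii therefore gives
$$\Big(\sum_\alpha\big\|(\rho\otimes\tfrac1k)^{it}X_\alpha(\sigma\otimes\tfrac1k)^{-it}-\rho'^{\,it}X_\alpha\sigma'^{\,-it}\big\|_{\rm HS}^2\Big)^{1/2}\le8\sqrt\delta.$$
The second of these two flows fixes $J'$, by Corollary 2.7. So the first moves $J'$ by at most $16\sqrt\delta$. Taking the partial trace and using (3.3) twice gives $\mu\le20\sqrt\delta+2\delta\le23\sqrt\delta$.

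*Upper bound.* We may assume $\mu<1/9$. Fix $\mu<\mu'\le1/9$, and let $\varphi$ be the centered Gaussian density of variance $1/\mu'$. The CPU map $\tilde F:=\int\varphi(t)F_t\,dt$ satisfies $\omega\circ\tilde F=\xi$. Since $\|F_t-F\|_\omega\le(1+|t|)\mu$, we have $\|\tilde F-F\|_\omega\le3\sqrt{\mu'}$.

Consider the entire family
$$\mathcal R_z(A):=\sigma^{-1/2+iz}F^*\big(\rho^{1/2-iz}A\rho^{1/2+iz}\big)\sigma^{-1/2-iz}.$$
For real $z$ these are the rotated Petz maps (cf. [10]), which are CPU. Also $(F_t)^\sharp=\mathcal R_{t+i/2}$. Shifting the contour gives $\tilde F^\sharp=\int\varphi(t-i/2)\mathcal R_t\,dt$.

The ratio $\varphi(t-i/2)/\varphi(t)$ has mean $1$ under $\varphi$ and constant squared modulus $e^{\mu'/4}$. By Cauchy–Schwarz,
$$\Big\|\tilde F^\sharp-\int\varphi(t)\mathcal R_t\,dt\Big\|_{\rm cb}\le(e^{\mu'/4}-1)^{1/2}\le3\sqrt{\mu'}.$$
Theorem 1.3.i applied to $\tilde F$ now yields $d_k(F,\omega)\le6(3\sqrt{\mu'})^{1/8}+2k^{-1/2}$. Let $\mu'\downarrow\mu$. ∎

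**Remark 3.4.** For non-faithful states, the upper bounds apply to the compression of $F$ to the supports. A model $F'_c$ built there extends to the full algebras by $F'(B):=F'_c(P_{\xi'}BP_{\xi'})+\xi'(B)P_{\omega'}^\perp$, and its inverse extends in the same way. The seminorm $\|\cdot\|_\omega$ does not detect the additional matrix completion condition of [15].

## 4 Obstructions to exact Bayesian inversion

**Notation 4.1.** From now on, $\tau$ is the normalized trace and $\|X\|_2:=\tau(X^\dagger X)^{1/2}$. The notation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. Given a one-parameter automorphism group $\alpha_t$ and a unitary $W$, set
$$\operatorname{err}(W):=\sup_{t\in\mathbb R}\,\min_{|z|=1}\|\alpha_t(W)-zW\|_2.$$
This quantity is unchanged by taking adjoints and is subadditive under products.

### 4.1 Rigidity of an energy ladder

Both lower bounds rest on one observation. Covariance for *all* times turns approximate identities between operators into exact identities between frequencies, and exact identities can be iterated without loss.

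**Lemma 4.2.** *Let $\rho\ge1/(em)$ be a density matrix in $\mathcal M_m(\mathbb C)$, let $\rho'\ge0$, and set $\alpha_t:=\mathrm{Ad}_{\rho'^{\,it}}$. Let $S$ be a unitary, let $Q$ be a projection, and let $0<\zeta\le|\tau(QS)|/10$. Suppose that, for some integer $s_0\ge1$ and some $t_0\ge1$,*

i. *$\operatorname{err}(S^s)\le\zeta$ for $1\le s\le s_0$,*

ii. *$\|\alpha_t(Q)-Q\|_2\le\zeta$ for all $t$, and*

iii. *$\|\rho^{it_0}S^{s_0}\rho^{-it_0}-S^{s_0}\|_2\ge1$.*

*Then $\|\rho-\rho'\|_1\ge1/(300t_0^2)$.*

*Proof.* Decomposing $S^s$ into eigenvectors of $\alpha$ gives $\tau(S^{-s}\alpha_t(S^s))=\sum_\nu a_\nu e^{it\nu}$ for a probability vector $(a_\nu)$. By i, this function has squared modulus at least $1-\zeta^2$. Averaging over $t$ gives $\max_\nu a_\nu\ge\sum_\nu a_\nu^2\ge1-\zeta^2$. Hence there is a frequency $\nu_s$ with
$$\|\alpha_t(S^s)-e^{it\nu_s}S^s\|_2\le2\zeta\qquad\forall\,t.$$
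Multiplicativity of $\alpha_t$ gives $|e^{it\nu_{s+1}}-e^{it(\nu_s+\nu_1)}|\le6\zeta<2$ for all $t$ and $s<s_0$. Therefore $\nu_s=s\nu_1$ exactly.

Since $\alpha_t$ preserves $\tau$, condition ii gives
$$|1-e^{it\nu_1}|\,|\tau(QS)|\le3\zeta<2|\tau(QS)|\qquad\forall\,t.$$
Thus $\nu_1=0$, and so $\|\alpha_{t_0}(S^{s_0})-S^{s_0}\|_2\le1/5$. By iii and Lemma 2.3.iii,
$$\tfrac45\le2\|\rho^{it_0}-\rho'^{\,it_0}\|_2\le8\sqrt e\,t_0\|\rho-\rho'\|_1^{1/2}.$$
The claim follows. ∎

### 4.2 Registers of bounded size

*Proof of Theorem 1.3.iii.* Set $R:=4k$, $b:=128k^4$, and $\eta:=\kappa b^{-4}$, where the small universal constant $\kappa$ will be fixed at the end. Let $N$ be a large multiple of $b$, and put $M:=\lfloor\eta N\rfloor$. Write $[M]:=\{0,\dots,M-1\}$.

*Step 1: the pair.* On $\mathbb C^N$, with basis indexed by $[N]$, we use the following operators.

- $\varrho$ is the density matrix proportional to $\mathrm{diag}(e^{x/N})$.
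- $S$ is the cyclic shift $|x\rangle\mapsto|x+1\rangle$, and $S_0$ is the same shift except that $S_0|N-1\rangle=0$.
- $Q$ projects onto the vectors that are constant on each interval $ib+[b]$.
- $K:=\exp(i\pi Q/b)$.

Let $\mathcal A:=\bigoplus_{j=1}^R\mathcal M_N(\mathbb C)$ with $\rho:=\bigoplus_j\varrho/R$. Let $\mathcal B_1:=\bigoplus_{w\in[M]^R}\mathcal M_N(\mathbb C)$ with $\sigma_1:=\bigoplus_w\varrho/M^R$. Connect block $w$ to block $j$ by the Kraus operator $(e^{-\eta}M^{-R})^{1/2}S_0^{w_j}$. Since $\varrho S_0=e^{1/N}S_0\varrho$, Lemma 3.1 applies. Call the completed map $F_1$ and its Bayesian inverse $G_1$.

For $f\in[b]^R$, put $K_f:=\bigoplus_jK^{f_j}$. Define
$$\mathcal B:=\bigoplus_{f\in[b]^R}\mathcal B_1,\qquad F(B):=b^{-R}\sum_fK_fF_1(B_f)K_f^\dagger.$$
On each interval $ib+[b]$, the matrix $\varrho$ is constant up to a factor $e^{b/N}$. So $C_f:=\rho^{-1}K_f^\dagger\rho K_f$ satisfies $\|C_f-1\|\lesssim b/N$. From $F_1^*(\rho Y)=\sigma_1G_1(Y)$ we obtain
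$$F^\sharp(A)_f=G_1(C_f)^{-1}\,G_1(C_fK_f^\dagger AK_f).$$
Thus $(G_1\circ\mathrm{Ad}_{K_f^\dagger})_f$ is a uniform $\varepsilon$-Bayesian inverse once $N$ is large.

The blocks of $\mathcal B$ are indexed by $l\in\Lambda^R$, where $\Lambda:=[M]\times[b]$. For $\lambda=(w,f)\in\Lambda$, put $W_\lambda:=K^fS^w$. Let $\psi_{jl}$ be the unit vector $|\varrho^{1/2}W_{l_j}\rangle$ in the block $(j,l)$. The Kraus operators above give
$$\langle\psi_{jl}|J_\omega(F)|\psi_{jl}\rangle\ge\frac{e^{-\eta}(1-3\eta)^2}{R|\Lambda|^R}\ge\frac{1-7\eta}{R|\Lambda|^R}.\tag{4.1}$$

*Step 2: choosing register values.* Suppose that there is a $\delta$-model with a $k$-state register and $\delta\le\eta^2$. Call $(j,l)$ *good* iff the corresponding block of $\bar J$ is nonzero and, after normalization, has expectation at least $1-100\eta$ in $\psi_{jl}$.

By (3.3) and (4.1), $\bar J$ has mass at most $10\eta$ orthogonal to the $\psi_{jl}$. So the other blocks have total $\bar J$-mass at most $1/10$. Using (3.3) and (4.1) again, at least three quarters of the pairs $(j,l)$ are good.

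Each block of $\bar J$ is a sum of blocks of $J'$, one for each pair of register values $(\theta,\theta')$. For every good pair, choose values whose normalized block also has expectation at least $1-100\eta$. By Corollary 2.7, that block is invariant under
$$X\mapsto U_tXU_t'^\dagger,\qquad U_t:=(Rk\,\rho'_{j\theta})^{it},\quad U'_t:=(\sigma'_{l\theta'})^{it}.$$
It therefore has the same expectation in every translate of $\psi_{jl}$. Consequently, all these translates are within $O(\sqrt\eta)$ of $\psi_{jl}$, up to a phase.

For positive matrices $P,P'\ge s>0$ and unitaries $W,W'$, expanding the inner product gives
$$\operatorname{Re}\langle PW-P'W'\,|\,W-W'\rangle\ge s\|W-W'\|_{\rm HS}^2.$$
With $s=(eN)^{-1/2}$, this lets us pass to the unitary parts of the polar decompositions:
$$\min_{|z|=1}\|U_tW_{l_j}U_t'^\dagger-zW_{l_j}\|_2\lesssim\sqrt\eta\qquad\forall\,t.\tag{4.2}$$

*Step 3: one flow serves many labels.* For at least half of the $l$, at least $2k$ indices $j$ are good. Two of them, $j\ne\tilde\jmath$, have the same chosen $\theta'$. There are at most $16k^4$ possibilities for these two indices and their register values $\theta,\tilde\theta$. One possibility therefore occurs for a set of $l$ of density at least $4/b$. Fixing all coordinates except $l_j$ suitably, we get a set $\Lambda'\subseteq\Lambda$ of values of $l_j$ with $|\Lambda'|\ge4M$.

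Multiplying (4.2) for $j$ by the adjoint of (4.2) for $\tilde\jmath$ eliminates $U'_t$. Comparing the results for two labels $\lambda,\lambda'\in\Lambda'$ eliminates the flow at $\tilde\jmath$. Hence $\operatorname{err}(W_\lambda W_{\lambda'}^\dagger)\lesssim\sqrt\eta$ for the single flow $\mathrm{Ad}_{U_t}$ belonging to $(j,\theta)$.

Choose $f_0$ such that $\mathcal W:=\{w:(w,f_0)\in\Lambda'\}$ has at least $4M/b$ elements. Put
$$\rho'':=Rk\,K^{-f_0}\rho'_{j\theta}K^{f_0},\qquad\alpha_t:=\mathrm{Ad}_{\rho''^{\,it}},$$
so that $\|\rho''-\varrho\|_1\le Rk\delta+O(b/N)$. Some two labels in $\Lambda'$ share their first coordinate. With respect to $\alpha$, we conclude that for some $0<f<b$,
$$\operatorname{err}(K^f)\lesssim\sqrt\eta,\qquad\operatorname{err}(S^{w-w'})\lesssim\sqrt\eta\quad\forall\,w,w'\in\mathcal W.\tag{4.3}$$

*Step 4: the ladder.* We have $K^f=1+(e^{i\pi f/b}-1)Q$ and $|\tau(K^f)|\ge1/2$. Taking traces shows that the phases in $\operatorname{err}(K^f)$ are $1+O(\sqrt\eta)$. Hence $\|\alpha_t(Q)-Q\|_2\lesssim b\sqrt\eta$.

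Translate $\mathcal W$ so that its minimum is $0$. Let $M'$ be its maximum and $q$ its greatest common divisor. For large $N$ we have $|\mathcal W|-1\ge2M/b$, so $M'\ge2M/b$ and $q\le b/2$.

The Cayley graph of $q\mathbb Z/M'\mathbb Z$ with generators $\pm\mathcal W$ is connected and has at most $M$ vertices. Its closed neighborhoods have at least $2M/b$ elements. Those of every third vertex on a geodesic are disjoint, so the diameter is at most $3b/2$. After correcting by copies of $\pm M'$, every multiple of $q$ in $[0,M']$ is a signed sum of at most $4b$ elements of $\mathcal W$. By (4.3),
$$\operatorname{err}(S^{qs})\lesssim b\sqrt\eta\qquad(1\le s\le M'/q).$$

Finally, $\tau(QS^q)=(1-q/b)/b\ge1/(2b)$, whereas $b\sqrt\eta=\sqrt\kappa/b$. Fix $\kappa$ small enough that conditions i and ii of Lemma 4.2 hold for the unitary $S^q$, with $s_0=M'/q$ and $\zeta=1/(20b)$.

Take $t_0:=\pi N/M'\lesssim b/\eta$. Conjugation by $\varrho^{it_0}$ changes the sign of all nonzero entries of $S^{M'}$ except a fraction at most $\eta$. So condition iii holds too. The lemma gives
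$$Rk\delta+O(b/N)\gtrsim\eta^2/b^2.$$
For large $N$, it follows that $d_k\gtrsim\eta^2/(b^2k^2)\gtrsim k^{-42}$. ∎

### 4.3 Matrix algebras and the Kraus rank

Item iv presents two further difficulties. Only a few jumps are available, and a perturbation is no longer required to respect any block structure.

*Proof of Theorem 1.3.iv.* Put $a:=\lfloor\sqrt r/6\rfloor\ge5$, $R:=3a$, and $n:=a^2\ge r/52$. Let $N$ be a power of two, and set
$$L:=2N,\qquad g:=L^{-10/n}/1800,\qquad\gamma:=(\kappa g)^2,$$
where $\kappa$ is again a small universal constant, fixed at the end.

*Step 1: the pair.* We work on $\mathbb C^R\otimes\mathbb C^L$, with basis $|j,x\rangle$ for $x\in\mathbb Z/L$. Let $S$ be the cyclic shift of $x$. Let $Q:=(1+X)/2$, where $X$ exchanges each even $x$ with $x+1$. Define
$$H|j,x\rangle:=\frac{x\bmod N}N\,|j,x\rangle,\qquad\rho:=e^H/\operatorname{tr}e^H.$$
A ***site*** $u$ consists of an index $j$ and one of the halves $[N]$ and $N+[N]$ of $\mathbb Z/L$. There are $2R$ sites. Write $P_u$ for their rank $N$ projections, and put $\mathcal P:=\sum_u\mathrm{Ad}_{P_u}$.

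Take the Weyl operators $W_{jl}$ of Lemma A.1, and let $E_{jl}$ be the matrix units on $\mathbb C^R$. For distinct sites $u,v$ with indices $j,l$, we define an operator $T_{uv}$ and a weight $c_{uv}$.

- If $j\ne l$ (a *jump*), set $T_{uv}:=P_u(E_{jl}\otimes W_{jl})P_v$. A shift from one given half to another changes $x\bmod N$ by a fixed amount. Thus $[H,T_{uv}]=w_{uv}T_{uv}$ with $|w_{uv}|<1$, where $w_{uv}:=0$ if $T_{uv}=0$. Set $c_{uv}:=e^{-w_{uv}/2}/R$.
- If $j=l$, set $T_{uv}:=P_uKP_v$ with $K:=S^NQ$, and set $c_{uv}:=1$. Here $K$ is self-adjoint and $T_{uv}^\dagger T_{uv}=P_vQ$.

In both cases $T_{vu}=T_{uv}^\dagger$. Moreover,
$$M:=\sum_{u\ne v}c_{uv}T_{uv}T_{uv}^\dagger\le3,\qquad\sum_{u\ne v}c_{uv}T_{uv}^\dagger T_{uv}\le3.\tag{4.4}$$
The matrix $D:=(1-\gamma M)^{1/2}$ commutes with each $P_u$. Define
$$F:=\sum_u\mathrm{Ad}_{P_uD}+\gamma\sum_{u\ne v}c_{uv}\mathrm{Ad}_{T_{uv}}.$$
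This map is CPU, has Kraus rank at most $4R^2\le r$, and satisfies $\|F-\mathcal P\|_{\rm cb}\le9\gamma$.

Since $c_{uv}e^{w_{uv}}=c_{vu}$, the jump part $F_{\rm j}$ obeys $F_{\rm j}^*(e^HA)=e^HF_{\rm j}(A)$ exactly. The rest of $F$ is the self-dual map $(\mathrm{Ad}_D+\gamma\mathrm{Ad}_K)\circ\mathcal P$.

Both $S^N$ and $M-Q$ commute with $H$, and $\|[H,Q]\|\le1/N$. So $\|[H,K]\|\le1/N$, and the power series of the square root gives $\|[H,D]\|\le1/N$. Hence
$$\|F^*(e^H\,\cdot\,)-e^HF(\,\cdot\,)\|_{\rm cb}\le4/N.$$
In particular, $\|F^*(e^H)-e^H\|\le4/N$. For $N\ge8$, the pair is therefore faithful and $\|F^\sharp-F\|_{\rm cb}\le16/N$.

*Step 2: symmetry for all times.* Suppose that $(F',\omega')$ is a $\delta$-model with $k=1$ and $40\sqrt\delta\le\gamma^2$. Put
$$U_t:=\rho'^{\,it},\qquad U'_t:=\sigma'^{\,it},\qquad\alpha_t:=\mathrm{Ad}_{U_t},\qquad\Phi^t:=\alpha_t\circ\Phi\circ\mathrm{Ad}_{U_t'^\dagger}.$$
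Lemma 2.3.ii gives $\|F-F'\|_{\omega'}\le5\sqrt\delta$. Corollary 2.7 then gives $\|F^t-F\|_{\omega'}\le10\sqrt\delta$, so $\|F^t-F\|_\omega\le14\sqrt\delta$. Since $\tau\le e\omega$,
$$\|F^t-F\|_\tau\le\gamma^2,\qquad\|\mathcal P^t-\mathcal P\|_\tau\le19\gamma\qquad\forall\,t.\tag{4.5}$$
We will test these inequalities against the projections onto the kernels of $J_\tau(F)$ and $J_\tau(\mathcal P)$. This bounds the sum of the squared $\|\cdot\|_2$-distances from the moved Kraus operators to the span of the original ones.

*Step 3: the sites are almost fixed.* Set $x_{uv}(t):=\operatorname{tr}(P_vU_tP_uU_t'^\dagger)/N$. These are the coefficients of the moved $P_u$ in the orthogonal family $(P_v)$. The moved $P_u$ has trace norm $N$, so $\sum_v|x_{uv}|\le1$. By (4.5),
$$\frac1{2R}\sum_u\Big(1-\sum_v|x_{uv}(t)|^2\Big)\le19\gamma.$$

Normalize the $P_v$ to unit vectors. Let $\ell_u(t)$ be the distance from the moved $P_u$ to the nearest unimodular multiple of some $P_v$. Then
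$$\ell_u^2=2-2\max_v|x_{uv}|\le2-2\sum_v|x_{uv}|^2.$$
The function $\ell_u$ is almost periodic. Its time average $\bar\ell_u$ therefore exists, and $\frac1{2R}\sum_u\bar\ell_u\lesssim\sqrt\gamma$.

For every $t$ we have $\inf_{t'}\big(\ell_u(t')+\ell_u(t'+t)\big)\le2\bar\ell_u$. The inner product of the moved unit vectors at times $t'$ and $t'+t$ is $x_{uu}(t)$. So $|x_{uu}(t)|$ is always within $2\bar\ell_u$ of $\{0,1\}$. If $\bar\ell_u<1/4$, continuity keeps it within $2\bar\ell_u$ of $1$. In every case, $1-|x_{uu}(t)|\le4\bar\ell_u$.

Now fix $t$ and omit it from the notation. Let $z_u$ be the phase of $x_{uu}$, and put $\Theta:=\sum_uz_uP_u$. We obtain
$$\sum_u\|UP_uU'^\dagger-z_uP_u\|_2^2\lesssim\sqrt\gamma,\qquad\|UU'^\dagger-\Theta\|_2^2\lesssim\sqrt\gamma.\tag{4.6}$$
The second estimate uses $\operatorname{Re}\sum_v\bar z_vx_{uv}\ge2|x_{uu}|-1$. Multiplying by adjoints in the first estimate gives
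$$\sum_u\|UP_uU^\dagger-P_u\|_2^2+\sum_u\|U'P_uU'^\dagger-P_u\|_2^2\lesssim\sqrt\gamma.\tag{4.7}$$

*Step 4: each $T_{uv}$ is almost an eigenvector.* Let $X_{uv}:=UT_{uv}U'^\dagger$, and let $\mathcal K$ be the span of the Kraus operators of $F$. By (4.5),
$$\sum_{u\ne v}c_{uv}\operatorname{dist}(X_{uv},\mathcal K)^2\le\gamma.$$
By (4.4) and (4.7),
$$\sum_{u\ne v}c_{uv}\|X_{uv}-P_uX_{uv}P_v\|_2^2\lesssim\sqrt\gamma.$$
But $P_u\mathcal KP_v=\mathbb CT_{uv}$. So, in this weighted sense, $X_{uv}$ is close to a multiple of $T_{uv}$. The two have equal norms, so the multiple may be taken unimodular at the cost of a factor of two.

Since $\alpha(T_{uv})=X_{uv}U'U^\dagger$, estimates (4.4) and (4.6) provide phases $z_{uv}$ with
$$\sum_{u\ne v}c_{uv}\|\alpha(T_{uv})-z_{uv}T_{uv}\|_2^2\lesssim\sqrt\gamma.\tag{4.8}$$
The terms with $T_{uv}^\dagger T_{uv}=P_vQ$ yield
$$\|\alpha(Q)-Q\|_2^2\le\sum_v\|\alpha(P_vQ)-P_vQ\|_2^2\lesssim\sqrt\gamma.\tag{4.9}$$
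The first inequality holds because the cross terms $\tau(\alpha(P_vQ)P_{v'}Q)$ are nonnegative.

*Step 5: each short shift is almost an eigenvector.* Let $1\le s\le N$. The unitary $S^s$ commutes with each $E_{jl}\otimes W_{jl}$ up to a phase, and
$$\sum_u\|S^sP_uS^{-s}-P_u\|_2^2=2s/N.$$
Hence $\mathrm{Ad}_{S^s}$ satisfies the analogue of (4.8), summed over the jumps, with error $O(s/N)$.

Consider the group commutator $Y:=US^sU^\dagger S^{-s}$. In $\mathrm{Ad}_Y$ the phases cancel, so
$$\sum_u\|[Y,P_u]\|_2^2+\frac1R\sum_{\text{jumps}}\|[Y,T_{uv}]\|_2^2\lesssim\sqrt\gamma+s/N.$$
Each $E_{jl}\otimes W_{jl}$ is a sum of four jumps or of two site projections. Lemma A.1 therefore shows that the unitary $Y$ is close to a scalar. Since $t$ was arbitrary,
$$\operatorname{err}(S^s)^2\lesssim(\sqrt\gamma+s/N)/g.\tag{4.10}$$

*Step 6: the ladder.* Put $s_0:=\lfloor\kappa gN\rfloor$. For $s\le s_0$, the right sides of (4.9) and (4.10) are $O(\kappa)$. Also $\tau(QS)=1/4$. Fix $\kappa$ so that conditions i and ii of Lemma 4.2 hold with $\zeta=1/40$.

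Because $n\ge25$, we have $s_0\ge1$ whenever $N$ is at least a universal constant $N_0\ge8$. Condition iii holds at $t_0:=\pi N/s_0\lesssim1/g$, since conjugation by $\rho^{it_0}$ changes the sign of all but a fraction $s_0/N$ of the nonzero entries of $S^{s_0}$. The lemma gives $\delta\gtrsim g^2$. Recalling the assumption in Step 2, we conclude that
$$d_1(F,\omega)\gtrsim\min\{\gamma^4,g^2\}\gtrsim L^{-80/n}.$$
Choose $N$ to be the least power of two that is at least $\max\{N_0,16/\varepsilon\}$. Then $L\lesssim1/\varepsilon$, and the claim follows from $n\ge r/52$. ∎

**Remark 4.3.** The last proof used only the covariance of $F'$. It therefore also shows that a channel satisfying detailed balance to arbitrary accuracy can be far from every exactly time-covariant channel, even when the Hamiltonian may be replaced by any other with a nearby Gibbs state.

## Appendix A. Weyl operators with a spectral gap

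Let $S$ and $Z$ be the shift and clock matrices on $\mathbb C^L$. A ***Weyl operator*** with label $(w,w')\in(\mathbb Z/L)^2$ is a unimodular multiple of $S^wZ^{w'}$. The following is a variant of the constructions in [3, 4].

**Lemma A.1.** *Let $L\ge2$ be a power of two, let $R=3a$ with $a\ge5$, and put $n:=a^2$ and $g:=L^{-10/n}/1800$. There are Weyl operators $W_{jl}$, for $1\le j,l\le R$, with $W_{jj}=1$ and $W_{lj}=W_{jl}^\dagger$, such that*
$$\frac1R\sum_{j,l}\|[Y,E_{jl}\otimes W_{jl}]\|_2^2\ge2g\|Y-\tau(Y)1\|_2^2\qquad\forall\,Y\in\mathcal M_{RL}(\mathbb C).$$

*Proof.* Choose $n$ independent uniform labels $z_1,\dots,z_n$, and set $\vartheta:=L^{-5/n}/4$. For a character $\chi$ of order $m\ge2$, the event $|\arg\chi(z_s)|<\pi\vartheta$ has probability at most $p:=\max\{1/m,2\vartheta\}\le1/2$. It occurs for at least $9n/10$ indices with probability at most
$$\binom n{\lceil9n/10\rceil}p^{9n/10}\le2^{n/2}p^{9n/10}\le p^{2n/5}.$$
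At most $m^2$ characters have order $m$, and
$$\sum_{m=2,4,8,\dots}m^{2-2n/5}+L^2(2\vartheta)^{2n/5}<1.$$
So the labels can be chosen such that every nontrivial character satisfies
$$\frac1n\sum_s\big(1-\operatorname{Re}\chi(z_s)\big)\ge\frac{2\vartheta^2}{10}=\frac{L^{-10/n}}{80}.\tag{A.1}$$

Divide the $R$ indices into three groups of size $a$. Assign the labels $z_s$ to the $n$ pairs $(j,l)$ with $j$ in the first group and $l$ in the second. Assign their negatives to the reversed pairs. Set $W_{jl}:=1$ for all other pairs, and write $z_{jl}$ for the label of $W_{jl}$.

The left side of the claimed inequality equals $2\tau\big(Y^\dagger(Y-\Psi(Y))\big)$, where
$$\Psi:=\frac1R\sum_{j,l}\mathrm{Ad}_{E_{jl}\otimes W_{jl}}$$
is self-adjoint and annihilates the off-diagonal blocks. For a Weyl operator $W$, the map $\Psi$ acts on the span of the $E_{jj}\otimes W$ by the matrix $\mathsf M_{jl}=\chi(z_{jl})/R$. Here $\chi$ is the commutation character of $W$.

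If $W=1$, then $\mathsf M$ is the projection onto the constant vectors. Otherwise $\chi$ is nontrivial, and we write $1-g'\ge0$ for the largest eigenvalue of $\mathsf M$. Since $\operatorname{tr}\mathsf M^2=1$,
$$\operatorname{tr}\mathsf M^3\ge(1-g')^3-\big(1-(1-g')^2\big)\ge1-5g'.$$
On the other hand, $\operatorname{tr}\mathsf M^3$ is the average of $\operatorname{Re}\chi(z_{ij}+z_{jl}+z_{li})$ over all triples. A fraction $2/9$ of the triples meet all three groups. By (A.1), $1-\operatorname{tr}\mathsf M^3\ge L^{-10/n}/360$, so $g'\ge g$. Thus $\Psi\le1-g$ on the orthogonal complement of the identity. ∎
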